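# Node Counting as LRTA\* on a Logarithmic Scale: The Undirected Domains in Which Repeated Trials Take Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting is a real-time search method that always moves to a least visited neighbor. Koenig and Szymanski showed that, unlike Learning Real-Time A\* (LRTA\*), it can take superpolynomial time in undirected domains, and they asked which domain properties rule this out. We show that in every undirected domain the logarithms of the visit counts approximately obey the value-update rule of LRTA\*, with edge costs that can be computed from the domain in polynomial time. Let $D$ be the largest goal distance under these costs. A single search takes at most $e^D$ actions, up to a polynomial factor. When the search is repeated polynomially often from the worst start state with the counts retained, this bound is attained up to a polynomial factor, in every undirected domain and however ties are broken. Repeated trials thus take polynomial time exactly when $D$ is logarithmic in the number of states. Sliding-tile puzzles and blocksworlds satisfy this condition, and almost all trees do not. For trees with one goal state, the same condition characterizes single trials if polynomially bounded initial values are allowed.

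---

Real-time search methods store a value in each state, move greedily with respect to these values, and revise them along the way. In LRTA\* (Korf 1990), a value estimates a goal distance. In Node Counting, which has been used in reinforcement learning (Thrun 1992) and for ant robots (Koenig *et al.* 2001), it records a number of visits. The two methods behave alike in many experiments. Nevertheless, (Koenig and Szymanski 1999) constructed trees with $n$ states on which Node Counting can execute $n^{\Omega(\sqrt n)}$ actions, while LRTA\* always executes $O(n^2)$. They proved a polynomial bound for subdivided Eulerian digraphs and asked for more realistic properties that make Node Counting efficient. (Koenig 2010) raised the question again for gridworlds.

The best general upper bound that we know of is $O(n\Delta^{\delta})$ for maximum degree $\Delta$ and diameter $\delta$ (Akash *et al.* 2017). It is superpolynomial even for square sliding-tile puzzles. Polynomial bounds are known when edges are counted in place of states (Koenig and Simmons 1996; Cooper *et al.* 2011). The superpolynomial lower bounds for undirected domains use specially built trees and specially chosen ties. (Grassberger 2017) observed a related self-trapping effect in simulations of a modified rule.

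In this paper, we give upper and lower bounds that apply to every undirected domain. We assign to each state $s$ a rational *gain* $\gamma(s)$ and show that Node Counting approximately maintains

$$u(s)=\gamma(s)\cdot\min_{s'\text{ adjacent to }s}u(s').$$

After taking logarithms, this is the equation that LRTA\* enforces, for suitable nonnegative edge costs. The largest goal distance $D$ under these costs then controls the performance as follows.

- Any $K\ge1$ trials take at most $\mathrm{poly}(n,K)\,e^D$ actions (Theorem 2).
- From the worst start state, $K\ge nD$ trials take at least $e^D/(41\Delta)$ actions, for every way of breaking ties (Theorem 3). Hence repeated trials are polynomial if and only if $D=O(\log n)$. The same holds for a single search by $n$ asynchronous agents (Corollary 1).
- In a tree with one goal state, a single trial by one agent can take $e^{D/3}/(15\Delta^2)$ actions from suitable initial values of polynomial size (Theorem 4).
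- In a fixed domain, the time to cover all states $k$ times is either $O(k^3\log k)$ or at least exponential in $k$, and the costs determine which (Theorem 5).

We then evaluate the costs in standard and random domains. For one agent, one trial and zero initial values, we prove that $D=O(\log n)$ is sufficient for polynomial performance but do not prove that it is necessary.

Our starting point is Lemma 1 of (Koenig and Szymanski 1999), where the number of leaves of a vertex acts as a multiplier in their particular trees. The gains extend this multiplier to arbitrary graphs. They come from a known structure, the lexicographically optimal bases of (Fujishige 1980) and the bottleneck decomposition of (Wu and Zhang 2007). We also use the summation argument that is standard for LRTA\* (Ishida and Korf 1991; Koenig and Simmons 1995). The new ingredient is a potential function that makes this argument apply to Node Counting.

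## Notation

A domain is a graph with $n\ge2$ states, maximum degree $\Delta$, and a set of goal states. We write $x\sim y$ if states $x$ and $y$ are adjacent. A *leaf* is a state of degree one. Each state has a nonnegative integer u-value $u(x)$. To be able to take logarithms, we work with

$$v(x):=u(x)+1,\qquad \mu(x):=\min_{y\sim x}v(y).$$

The initial values are $v_0(x)$. At any given time, $M$ denotes the largest v-value.

## Node Counting and LRTA\*

In one *step*, an agent in state $x$ selects a neighbor $y$, updates the value of $x$, and executes the action that leads to $y$. We state LRTA\* for edge costs $c$ and call its values $h$.

| Method | The neighbor $y$ minimizes | Value-update rule |
|---|---|---|
| Node Counting | $u(y)$ | $u(x):=1+u(x)$ |
| LRTA\* | $c(x,y)+h(y)$ | $h(x):=c(x,y)+h(y)$ |

A *trial* places the agent in a start state and performs steps until the agent is in a goal state. As is usual for LRTA\*, values are retained from one trial to the next. A *run* is a finite sequence of $K\ge1$ trials, any of which may be cut off early. Every initial part of a run is therefore a run as well. We measure performance by the total number of actions.

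## Assumptions

Domains are finite, undirected and connected, and have no loops or parallel edges. There is at least one goal state, except when we study coverage. The initial u-values are zero unless we say otherwise. We make no assumption about ties: every bound holds for every sequence of choices that the method permits.

## Gains and Costs

Let $\rho$ be the unique real vector that solves

$$\text{minimize }\sum_x\rho(x)^2\quad\text{subject to}\quad\rho(x)+\rho(y)\ge1\ \text{ for all }x\sim y .$$

Call an edge *tight* if its constraint holds with equality. By the Karush–Kuhn–Tucker conditions, a feasible vector $\rho$ is the solution if and only if there are edge weights $w(xy)\ge0$, positive only on tight edges, such that

$$\sum_{y\sim x}w(xy)=\rho(x)\quad\text{for all }x.\tag{1}$$

We fix such weights and call them a *certificate*. The *gain* of a state and the *cost* of an edge are

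$$\gamma(x):=\frac{\rho(x)}{1-\rho(x)},\qquad c(x,y):=\tfrac12\ln\big(\gamma(x)\gamma(y)\big).$$

Let $d(x)$ be the cost of a cheapest path from $x$ to a goal state, and let $D:=\max_x d(x)$. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov *et al.* 1979). A shortest-path computation then yields the rational number $e^{2D}$.

**Lemma 1**

*(a) We have $0<\rho(x)<1$ for all $x$. Tight edges have cost zero, and all other edges have cost at least $1/(4n^2)$.*

*(b) If the degrees of adjacent states differ by a factor of at most $r$, then all gains lie in $[1/r,r]$ and all costs are at most $\ln r$. This always holds for $r=\Delta$.*

*(c) A state adjacent to $j$ leaves has gain at least $j$. A path with an odd number of edges, from a state adjacent to at least two leaves to a state adjacent to at least one leaf, costs at least $\frac12\ln2$.*

**Proof:** (a) Equation (1) gives $\rho\ge0$. Suppose that $\rho(x)=0$. A neighbor $y$ of $x$ has $\rho(y)\ge1$, so some edge $yz$ has positive weight. Then $0<w(yz)\le\rho(z)=1-\rho(y)\le0$, which is impossible. Thus $\rho>0$. Every state therefore lies on a tight edge, and so $\rho<1$.

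Let $t$ be a value of $\rho$, and let $P$ and $Q$ be the sets on which $\rho$ equals $t$ and $1-t$. Edges of positive weight lead from $P$ only to $Q$ and from $Q$ only to $P$. Summing (1) gives $t|P|=(1-t)|Q|$, so the gain on $P$ is $|Q|/|P|$.

The inequality $\rho(x)+\rho(y)\ge1$ is equivalent to $\gamma(x)\gamma(y)\ge1$, with the same case of equality. A product of two gains that exceeds one is at least $1+n^{-2}$, and $\frac12\ln(1+n^{-2})\ge1/(4n^2)$.

(b) Let $t$ be the largest value of $\rho$. By feasibility, all neighbors of $Q$ lie in $P$. Hence

$$|Q|=\sum_{x\in Q}\sum_{y\sim x}\frac1{\deg x}\le\sum_{y\in P}\sum_{x\sim y}\frac r{\deg y}=r|P|.$$

The largest gain is thus at most $r$. The lower bound follows from $\gamma(x)\gamma(y)\ge1$.

(c) The edge from $x$ to a leaf $y$ has weight $\rho(y)>0$, so it is tight. Equation (1) then gives $\rho(x)\ge j(1-\rho(x))$. The cost of a path $x_0,\dots,x_k$ equals $\frac12\ln(\gamma(x_0)\gamma(x_k))+\sum_{0<i<k}\ln\gamma(x_i)$. For odd $k$, the inner states split into adjacent pairs, so the last sum is nonnegative. ∎

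## The Update Rule Behind Node Counting

Define the *level* of a state by

$$h(x):=\ln v(x)-\tfrac12\ln\gamma(x).$$

Then $c(x,y)+h(y)=\frac12\ln\gamma(x)+\ln v(y)$. Node Counting thus selects exactly the neighbors that LRTA\* would select with costs $c$ and values $h$. To compare the updates, we use the potential

$$\Phi:=2\sum_{\text{edges }xy}w(xy)\left(\sqrt{\frac{v(x)}{\rho(x)}}-\sqrt{\frac{v(y)}{\rho(y)}}\right)^2=2\sum_xv(x)-4\sum_{\text{edges }xy}w(xy)\sqrt{\frac{v(x)v(y)}{\rho(x)\rho(y)}}.$$

The two expressions agree by (1). They show that $0\le\Phi\le2\sum_xv(x)$. In particular, the initial potential $\Phi_0$ is at most $2n$ for zero initial u-values.

For a step out of $x$, put

$$z:=\sqrt{\frac{\gamma(x)\mu(x)}{v(x)+1}},$$

using the values before the step. The *loss* of the step is $2(z-1-\ln z)\ge0$. Let $L(x)$ be the total loss of the steps out of $x$ during a run. Let $C$ be the total cost of the edges traversed, counted with multiplicity.

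**Lemma 2** *For arbitrary initial values, every run with $K$ trials ends with*

$$C+\Phi+\sum_xL(x)\;\le\;B:=\Phi_0+n\ln M+K\ln(\Delta M).$$

**Proof:** Consider a step from $x$ to $y$, and mark quantities after the step with a prime. The numbers $p(s):=w(xs)/\rho(x)$ for $s\sim x$ sum to one. Whenever $p(s)>0$, we have $\rho(x)/\rho(s)=\gamma(x)$. The second expression for $\Phi$ gives

$$\Phi'-\Phi=2-4\left(\sqrt{v(x)+1}-\sqrt{v(x)}\right)\sum_{s\sim x}p(s)\sqrt{\gamma(x)v(s)}\;\le\;2-2z,$$

because $v(s)\ge\mu(x)$ and $\sqrt{v+1}-\sqrt v\ge1/(2\sqrt{v+1})$. Since Node Counting chooses $y$ with $v(y)=\mu(x)$, we also have $-2\ln z=h'(x)-c(x,y)-h(y)$. Together these give

$$h'(x)\;\ge\;c(x,y)+h(y)+\text{loss}+(\Phi'-\Phi).\tag{2}$$

This is an amortized form of the value-update rule of LRTA\*.

The step does not change $h(y)$, so

$$h'(x)-h(y)=\big[h'(x)-h(x)\big]+\big[h(x)-h'(y)\big].$$

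Over the run, the first brackets add up to the total increase of all levels, which is at most $n\ln M$. Within each trial, the second brackets telescope to a difference of two levels. This difference is at most $\ln(\Delta M)$, since all levels lie between $-\frac12\ln\Delta$ and $\ln M+\frac12\ln\Delta$. Summing (2) proves the lemma. ∎

**Lemma 3** *For arbitrary initial values, at the end of every run and for all $x\sim y$,*

$$\big(\gamma(x)\mu(x)\big)^{1/3}\le v(x)^{1/3}+\Phi^{1/3},\tag{3}$$

$$v(x)^{1/3}\le\max\big(v_0(x),\,\gamma(x)v(y)\big)^{1/3}+L(x)^{1/3}.\tag{4}$$

**Proof:** With $p$ as above, the edges at $x$ contribute $2\sum_sp(s)\big(\sqrt{v(x)}-\sqrt{\gamma(x)v(s)}\big)^2$ to the first expression for $\Phi$. If $\gamma(x)\mu(x)>v(x)$, each square is at least $\big(\sqrt{\gamma(x)\mu(x)}-\sqrt{v(x)}\big)^2$. In either case, $\sqrt{\gamma(x)\mu(x)}\le\sqrt{v(x)}+\sqrt\Phi$. Since $t\mapsto t^{2/3}$ is subadditive, (3) follows.

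Let $a$ be the maximum in (4). We may assume that $v(x)>a$. For every integer $i$ with $a<i\le v(x)$, some step raised the value of $x$ to $i$. Values never decrease, so this step had $z\le(a/i)^{1/2}\le(a/i)^{1/3}$. For $z\le1$, the loss is at least $(1-z)^2$. The function $(1-(a/t)^{1/3})^2$ increases for $t\ge a$, and therefore

$$L(x)\ge\int_a^{v(x)}\left(1-(a/t)^{1/3}\right)^2dt=\left(v(x)^{1/3}-a^{1/3}\right)^3.\qquad∎$$

**Theorem 1** *At the end of every run with $K$ trials, every state $x$ satisfies*

$$\left|\,v(x)^{1/3}-\big(\gamma(x)\mu(x)\big)^{1/3}\right|\le1+\big(2n+(n+K)\ln(\Delta M)\big)^{1/3}.$$

**Proof:** Apply Lemma 3 with $v_0(x)=1$ and a neighbor $y$ of smallest value. Bound $\Phi$ and $L(x)$ by Lemma 2. ∎

Consequently,

$$h(x)=\min_{y\sim x}\big(c(x,y)+h(y)\big)+o(1)$$

for every state whose count is large compared with $(n+K)\ln(\Delta M)$. This threshold depends only logarithmically on the largest count. The approximation therefore remains accurate even when the counts elsewhere are exponentially larger.

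## Performance of Node Counting

We begin with the upper bound.

**Theorem 2** *Let the initial values satisfy $v_0\le V$. Suppose that every state has a path to a goal state with at most $\ell$ edges and cost at most $D'$, where $1\le\ell<n$. Put*

$$A:=24\,\Delta\,\ell^2\,(n+K)\,V\,e^{D'}.$$

*Then any $K$ trials, from any start states, execute at most $2nA\ln(e\Delta A)$ actions in total. In particular, they execute at most $\mathrm{poly}(n,K,V)\,e^D$ actions.*

**Proof:** Consider any initial part of the trials. Let $x_0$ be a state with value $M$, and let $x_0,\dots,x_k$ be a simple path as in the statement. No action is executed in a goal state, so $v(x_k)\le V$. For $i<k$, inequality (4) gives

$$v(x_i)^{1/3}\le\big(\gamma(x_i)v(x_{i+1})\big)^{1/3}+V^{1/3}+L(x_i)^{1/3}.$$

Moreover, for $i\le k$,

$$\gamma(x_0)\cdots\gamma(x_{i-1})=\sqrt{\gamma(x_0)/\gamma(x_i)}\;e^{c(x_0,x_1)+\dots+c(x_{i-1},x_i)}\le\Delta e^{D'}.$$

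We substitute the first inequalities into one another and then use Hölder's inequality and Lemma 2:

$$M^{1/3}\le(\Delta e^{D'})^{1/3}\Big((\ell+1)V^{1/3}+\sum_{i<k}L(x_i)^{1/3}\Big)\le(\Delta e^{D'})^{1/3}\Big((\ell+1)V^{1/3}+\ell^{2/3}B^{1/3}\Big).$$

Now use $(a+b)^3\le4(a^3+b^3)$, $(\ell+1)^3\le4\ell^2n$ and $B\le2nV+(n+K)\ln(\Delta M)$. This yields

$$M\le4\Delta e^{D'}\ell^2(4nV+B)\le A\ln(e\Delta M).$$

If $Y\ge1$ and $Y\le a\ln Y$, then $Y\le a^2$, because $\ln Y\le\sqrt Y$. Hence $Y\le2a\ln a$. With $Y=e\Delta M$ and $a=e\Delta A$, we obtain $M\le2A\ln(e\Delta A)$. The number of actions is at most $nM$.

For the last claim, take $\ell=n-1$ and $D'=D\le n\ln\Delta$. ∎

Lemma 2 also gives the lower bound, because an agent can accumulate a large cost only if the levels become large.

**Theorem 3** *Any $K\ge1$ complete trials from a non-goal state $s$ execute at least*

$$\frac1{15\Delta}\exp\left(\frac{K}{n+K}\,d(s)\right)$$

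*actions in total. If $d(s)=D$ and $K\ge nD$, they execute at least $e^D/(41\Delta)$ actions.*

**Proof:** Each trial traverses edges of total cost at least $d(s)$. Lemma 2 gives $Kd(s)\le2n+(n+K)\ln M+K\ln\Delta$, and so

$$\ln M\ge\frac{K}{n+K}\,d(s)-2-\ln\Delta.$$

The number of actions is at least $M-1\ge M/2$, and $2e^2<15$. If $K\ge nD$, then $KD/(n+K)\ge D-1$, and $2e^3<41$. ∎

The same bounds apply to *teams*, which are common in work on ant robots (Koenig *et al.* 2001). The agents of a team start in the same state and share the values. They perform one step at a time, in an arbitrary order called the schedule. The search ends as soon as one agent reaches a goal state.

**Corollary 1** *For every family of undirected domains, the following statements are equivalent.*

*(a) $D=O(\log n)$.*

*(b) The number of actions in $K$ trials is bounded by a polynomial in $n$ and $K$, for all start states and all ways of breaking ties.*

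*(c) There is a polynomial $P$ such that, for every start state, some way of breaking ties completes $n$ trials from that state within $P(n)$ actions.*

*(d) The number of actions in a single search by a team of $n$ agents is bounded by a polynomial in $n$, for all start states, schedules and ways of breaking ties.*

**Proof:** Theorem 2 shows that (a) implies (b), which implies (c). Theorem 3 with $K=n$ shows that (c) implies (a).

For a team of $K$ agents, (2) and Lemma 3 hold unchanged. In the proof of Lemma 2, the second brackets of one agent still telescope, except for the amounts by which the level of its current state rises while it waits. These rises occur in disjoint time intervals and so total at most $n\ln M$. Lemma 2 thus holds with $Kn\ln M$ added to $B$, and Theorem 2 holds with $n+K+nK$ in place of $n+K$. Hence (a) implies (d).

Conversely, start $n$ agents in a state $s$ with $d(s)=D$. Run them one after another, and suspend each one as soon as it is adjacent to a goal state. This is a run with $n$ trials, each of cost at least $D-\ln\Delta$. Lemma 2 gives $\ln M\ge D/2-1-\ln\Delta$. Hence (d) implies (a). ∎

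A single trial from zero initial values can be much shorter than $e^{d(s)}$. Take a path, attach two leaves to each of its states, and place the start and goal at its ends. Then $d(s)$ is linear in $n$ by Lemma 1. But the next state on the path is always unvisited, so the first trial never moves backward along the path. We show next that, in trees, such behavior does not survive changes of polynomial size to the initial values.

**Theorem 4** *Let the domain be a tree with one goal state and sufficiently many states, and let $s$ be a non-goal state. There are initial u-values of at most $n^{30}$, with value zero at the goal state, for which one trial from $s$ executes at least $e^{d(s)/3}/(15\Delta^2)$ actions.*

*Consequently, in a family of trees with one goal state each, single trials take polynomial time for all start states and all polynomially bounded initial values if and only if $D=O(\log n)$.*

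**Proof:** The consequence follows from the first claim and Theorem 2. For the first claim, we may assume that $e^{d(s)/3}>15\Delta^2$. The idea is that the levels at which the agent crosses a given edge form an approximate arithmetic progression. We choose the initial values so that these progressions are offset unfavorably.

Let $g$ be the last state before the goal on the path from $s$. We study the trial until it first reaches $g$. The value of the goal state has no effect up to that time, so the analysis may assign it any value. Let $x_1y_1,\dots,x_ky_k$ be the edges of positive cost on the path from $s$ to $g$, in order, and let $c_1,\dots,c_k$ be their costs. Deleting these edges leaves subtrees $R_0,\dots,R_k$ with $x_i\in R_{i-1}$ and $y_i\in R_i$.

*Choice of offsets.* We construct numbers $H_i$ and $\tau_i\in[0,2\ln\Delta]$ with $H_k=\tau_k=0$ such that, for $1\le i<k$,

$$\tau_i\le\tau_{i+1}+c_i,\qquad H_i\equiv\tau_i\pmod{2c_i},\qquad H_i\le H_{i+1}+c_i-\tfrac1n,\tag{5}$$

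$$3H_i+\tau_i\ge3H_{i+1}+\tau_{i+1}+c_i-\tfrac3n.\tag{6}$$

Given $H_{i+1}$ and $\tau_{i+1}$, put $Z:=H_{i+1}+c_i-1/n$ and $\theta:=\min(\tau_{i+1}+c_i,\,2\ln\Delta)$. Let $r$ be the number in $(\theta-2c_i,\theta]$ that is congruent to $Z$ modulo $2c_i$.

- If $r\ge0$, put $H_i:=Z$ and $\tau_i:=r$. Then $\tau_i>\tau_{i+1}-2c_i$.
- If $r<0$, then $\theta<2c_i\le2\ln\Delta$, and so $\theta=\tau_{i+1}+c_i$. Put $\tau_i:=\theta$ and $H_i:=Z-(r+2c_i-\theta)$. Then $Z-c_i<H_i<Z$.

In both cases, (5) and (6) hold. Since $\sum_{i<k}c_i\ge d(s)-2\ln\Delta$, summing (6) gives

$$H_1\ge d(s)/3-\tfrac43\ln\Delta-1.\tag{7}$$

*Initial values.* Put $a_0:=0$ and $a_i:=\tau_i-c_i$ for $i\ge1$. For $x\in R_i$, set

$$v_0(x):=\left\lceil n^{27}\sqrt{\gamma(x)}\,e^{a_i}\right\rceil .$$

These values lie between $n^{25}$ and $n^{30}$. From now on we subtract $27\ln n$ from all levels and write $\varepsilon:=n^{-7}$. The initial level $h_0(x)$ of $x\in R_i$ lies in $[a_i,a_i+\varepsilon]$.

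Every edge of positive weight is tight and lies inside one subtree. Without rounding, $\Phi_0$ would therefore be zero. Rounding increases each $\sqrt{v(x)/\rho(x)}$ by at most $\sqrt n$, since $\rho\ge1/(\Delta+1)$. The weights sum to at most $n/2$, so $\Phi_0\le n^2$.

*Approximate updates.* Suppose that the trial executes fewer than $e^{d(s)/3}\le n^n$ actions. Then $B=O(n^2\log n)$, so $B\le n^3$ for large $n$. Taking logarithms in (3) and (4) gives two facts.

(A) After a step from $x$ to $y$, we have $h(x)\ge c(x,y)+h(y)-\varepsilon$.

(B) Whenever $x\sim y$ and $h_0(x)\le c(x,y)+h(y)+\varepsilon$, we have $h(x)\le c(x,y)+h(y)+2\varepsilon$.

The hypothesis of (B) always holds for edges inside a subtree. It always holds for $(x,y)=(x_i,y_i)$, because $a_{i-1}\le\tau_i=c_i+a_i$. By (A), it holds for $(x,y)=(y_i,x_i)$ once that edge has been crossed.

Each crossing of $x_iy_i$ therefore sets the level of the state just left to $c_i$ plus the level of the other endpoint, with an error of at most $2\varepsilon$. Since the domain is a tree, the state just left keeps its level until the next crossing. By induction, the level set by the $j$-th crossing is within $3j\varepsilon$ of $a_i+jc_i$. Lemmas 1 and 2 give $j\le B/c_i\le4n^5$, so this error is at most $12n^{-2}$.

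*Levels on reaching $g$.* At this time, $x_iy_i$ has been crossed an odd number $j_i$ of times. Put $J_i:=a_i+j_ic_i$. Then $J_i\ge\tau_i$, $J_i\equiv H_i\pmod{2c_i}$ and $|h(x_i)-J_i|\le12n^{-2}$.

The path from $x_{i+1}$ to $x_i$ has cost $c_i$. Applying (B) along it gives $h(x_{i+1})\le h(x_i)+c_i+2n\varepsilon$. For large $n$, it follows that $J_i>J_{i+1}-c_i-1/n$.

We have $J_k\ge H_k$. If $J_{i+1}\ge H_{i+1}$, then $J_i>H_i-2c_i$ by (5), and the congruence forces $J_i\ge H_i$. Hence $J_1\ge H_1$.

By (7), the value of $x_1$ has grown by a factor of at least $F:=e^{d(s)/3}/(e^2\Delta^2)>2$. This requires at least $n^{25}F/2>e^{d(s)/3}$ actions, contrary to our supposition. ∎

Ant robots often have no goal state and instead cover a domain again and again. Let one agent move forever, and divide its walk into *rounds*. A round ends as soon as every state has been occupied since the round began. Let $T_k$ be the number of actions in the first $k$ rounds, and let $W$ be the cost of a minimum spanning tree under $c$.

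**Theorem 5** *In every domain, $T_k\ge e^{kW/(n+1)}/41$. If $W=0$, then $T_k=O(\Delta n^5k^3\log(nk))$.*

**Proof:** The edges traversed in a round contain a spanning tree, so $C\ge kW$. Lemma 2 with $K=1$ gives $\ln M\ge kW/(n+1)-3$, and $T_k\ge M/2$.

Now let $W=0$, and evaluate $B$ and $M$ at time $T_k$. For an edge $xy$ of cost zero, dividing (4) by $\gamma(x)^{1/6}$ shows that

$$e^{h(x)/3}\le e^{h(y)/3}+\Delta^{1/6}(1+B^{1/3})$$

at all times up to $T_k$. Such edges connect the domain. Hence any two of the numbers $e^{h(x)/3}$ differ by at most $\sigma:=n\Delta^{1/6}(1+B^{1/3})$.

The state that completes a round has the same value at the beginning and at the end of that round. The largest of the numbers $e^{h(x)/3}$ therefore grows by at most $\sigma$ per round. It is initially at most $\Delta^{1/6}$. Thus

$$M^{1/3}\le\Delta^{1/6}(\Delta^{1/6}+k\sigma)\le3kn(\Delta B)^{1/3}.$$

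Since $B\le2n\ln(e\Delta M)$, we obtain $M\le54\Delta n^4k^3\ln(e\Delta M)$. We finish as in the proof of Theorem 2. ∎

## Standard and Random Domains

To apply the upper bounds, it suffices to exhibit a certificate. For example, $\rho\equiv\frac12$ has a certificate in every regular domain and in every domain with a perfect matching. All costs vanish in these domains.

In the trees of (Koenig and Szymanski 1999), each inner vertex has $j\ge1$ leaves. Weight $1/(j+1)$ on its leaf edges certifies that its gain is exactly $j$. For their tree with $m+1$ levels, this gives $D=m\ln m+O(m)$. By Theorem 2, their lower bound of $m^m$ actions is tight for these trees up to a factor of $e^{O(m)}$.

A maze is a spanning tree of a rectangular grid. With *thin walls*, the domain is the tree itself. With *thick walls*, each passage occupies a cell of its own, so every edge of the tree is subdivided once.

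**Theorem 6** *We have $D=0$ in mazes with thick walls and in sliding-tile puzzles on rectangular boards with at least two rows and two columns. We have $D=o(\log n)$ in blocksworlds with an unbounded table, where an action moves one clear block. In these sliding-tile puzzles and blocksworlds, one trial executes at most $n^{2+o(1)}$ actions.*

**Proof:** Subdivide a tree with $j$ edges. Call the old vertices rooms and the new ones doors. Put $\rho=j/(2j+1)$ on rooms and $\rho=(j+1)/(2j+1)$ on doors. Weight the edge between room $x$ and door $y$ by the number of rooms that $y$ separates from $x$, divided by $2j+1$. All edges are tight and (1) holds, so all costs are zero.

Next, consider a board with $b$ cells. If $b$ is even, it has a perfect matching. If $b$ is odd, a path that snakes through all cells is a subdivided tree whose rooms and doors are the two color classes of the board. In both cases, the board has a certificate under which all of its edges are tight.

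The actions in a puzzle state correspond one-to-one to the board edges at the blank. Give each state the $\rho$-value of the position of its blank, and give each action the weight of its board edge. This is a certificate for the puzzle, so $D=0$. Each connected component of the puzzle has $n=b!/2$ states and diameter $O(b^3)$ (Kornhauser *et al.* 1984). Theorem 2 gives the claimed bound.

Finally, consider a blocksworld with $b\ge3$ blocks. A state with $j$ stacks has degree between $\max(1,j(j-1))$ and $j^2$, and an action changes $j$ by at most one. Lemma 1(b) thus applies with $r=5$. Any two states are at most $2b$ actions apart, via the state with all blocks on the table. Since $n\ge b!$, both claims follow with $\ell=2b$ and $D\le D'=2b\ln5$. ∎

Large costs, on the other hand, are typical in several random domains. A *random depth-first maze* is the tree produced by a depth-first search of the grid that always advances to a uniformly chosen unvisited neighbor and backtracks when there is none.

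**Theorem 7** *Each of the following holds with probability tending to one as the domain grows.*

*(a) In a uniformly random labeled tree with start state $1$ and goal state $2$, we have $d(1)\ge n^{1/2-\epsilon}$, for any fixed $\epsilon>0$.*

*(b) In a random depth-first maze with thin walls on the $N\times N$ grid, grown from a cell $s$ in the first column and with one goal state in the last column, we have $d(s)\ge\alpha N$, for an absolute constant $\alpha>0$.*

*(c) Block each cell of a four-connected $N\times N$ gridworld independently with a fixed probability $0<q<1$. Every connected component with $n\ge N$ free cells has $W\ge\alpha n$, for a constant $\alpha>0$ that depends only on $q$.*

**Proof:** (a) Let the path from $1$ to $2$ have $k$ states. The ratio $k/\sqrt n$ has a Rayleigh limit distribution (Meir and Moon 1970), so we may assume that $n^{(1-\epsilon)/2}\le k\le n^{2/3}$, with $\epsilon<1/2$. Given the path, the other edges form a uniformly random one of the $kn^{n-k-1}$ forests rooted at its states.

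Group these roots into $\lfloor k/2\rfloor$ disjoint adjacent pairs. Call a pair good if its first root carries exactly two leaves and nothing else, and its second root carries exactly one leaf and nothing else. A given pair is good with probability

$$\binom{n-k}2(n-k-2)\,\frac{(k-2)(n-5)^{n-k-4}}{kn^{n-k-1}}\;\longrightarrow\;\frac{e^{-5}}2 .$$

The same count shows that two given pairs are both good with probability tending to $e^{-10}/4$. Both limits are uniform in our range of $k$. By Chebyshev's inequality, $\Omega(k)$ pairs are good with probability tending to one. Each contributes at least $\frac12\ln2$ to $d(1)$ by Lemma 1(c).

(b) Suppose that the search has just entered a column for the first time, at a cell that we call $(0,0)$. All other cells in this column and in later columns are unvisited. Consider the route that joins the following cells by straight segments:

$$(0,0),(4,0),(4,2),(3,2),(3,1),(1,1),(1,2),(0,2),(0,4),(2,4),(2,3),(6,3).$$

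When this route arrives at $(2,3)$, all neighbors of $(1,3)$ and $(2,2)$ have been visited. If the search enters these two cells before it continues, they become leaves attached to $(2,3)$.

Call it a success if the search follows the route, with these two detours, twice in a row. We reflect the rows if necessary to stay inside the grid, which is possible for $N\ge15$. A success prescribes 46 choices, so it has conditional probability at least $4^{-46}$ given any history. The cells $(2,3)$ and $(8,6)$ have opposite colors. By Lemma 1(c), the part of the route between them costs at least $\frac12\ln2$.

A success ends with the first entry into the column twelve further on. If that is not the last column, the goal can be reached from there through unvisited cells. The goal then becomes a descendant of the current cell, so the whole route lies on the path from $s$ to the goal.

Make one attempt on first entering each of the columns $1,13,25,\dots$. There is room for $\lfloor(N-2)/12\rfloor$ attempts, and different successes use different edges. The Chernoff bound proves the claim.

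(c) Partition the grid into boxes with side lengths between 8 and 15, and number the rows and columns of each box from zero. Call a box good if its free cells are exactly its border, the corridor $(1,4),\dots,(5,4)$, and the four cells $(2,3),(2,5),(5,3),(5,5)$. A box is good with probability at least some $\beta>0$ that depends only on $q$. In a good box, the three edges from $(2,4)$ to $(5,4)$ are bridges. Their total cost is at least $\frac12\ln2$ by Lemma 1(c).

Explore the component of a fixed cell as follows. Reveal the box of that cell. Then, as long as a cell known to be in the component is adjacent to an unrevealed box, reveal such a box. Each box after the first is good with conditional probability at least $\beta$. If it is good, its free cells belong to the component, and its bridges belong to every spanning tree of the component.

The probability that at least $j$ boxes are revealed and fewer than $\beta j/3$ of boxes $2,\dots,j$ are good is $e^{-\Omega(j)}$. A component with $n$ cells causes at least $n/225$ boxes to be revealed. A union bound over the $N^2$ cells and all $j\ge N/225$ completes the proof. ∎

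The constants in Theorem 7 are very small. The theorem describes asymptotic growth and does not predict the domain sizes at which the slowdown becomes visible.

## Comparison of Node Counting with LRTA\*

For LRTA\* with unit costs and zero initial values, the summation in Lemma 2 bounds the number of actions in terms of the values themselves. In any connected undirected domain, it executes $O(n^2+Kn)$ actions in $K$ trials and $O(kn^2)$ actions in $k$ rounds of coverage.

Node Counting learns in much the same way, but it pays differently. LRTA\* raises a value by any required amount in one step. Node Counting can raise a level by one only by multiplying a visit count by $e$, one visit at a time. This is harmless where the costs $c$ are small, and it leads to exponential time where they accumulate. The table collects the consequences for zero initial values. The entries for random domains hold with probability tending to one, simultaneously for all ways of breaking ties.

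| Domain | Task | Node Counting | LRTA\* |
|---|---|---|---|
| Sliding-tile puzzles, blocksworlds | $K$ trials | $\mathrm{poly}(n,K)$ | $O(n^2+Kn)$ |
| Mazes with thick walls | $K$ trials | $\mathrm{poly}(n,K)$ | $O(n^2+Kn)$ |
| Random depth-first mazes with thin walls | $n$ trials | $\exp(\Omega(\sqrt n))$ | $O(n^2)$ |
| Random labeled trees | $n$ trials | $\exp(\Omega(n^{1/2-\epsilon}))$ | $O(n^2)$ |
| Large components of gridworlds with random obstacles | $k$ rounds | $\exp(\Omega(k))$ | $O(kn^2)$ |

The second and third rows can describe the same maze. Whether its passages are represented as states decides between polynomial and superpolynomial performance of Node Counting.

## Conclusion

We showed that, in undirected domains, Node Counting approximately carries out LRTA\* on the logarithms of its counts, with costs that the domain determines. The largest goal distance $D$ under these costs can be computed in polynomial time. It bounds the length of every trial and, up to a polynomial factor, determines the worst-case total length of a sufficiently large polynomial number of trials. For repeated trials and for asynchronous teams, this answers the question of (Koenig and Szymanski 1999) about domain properties in undirected domains: Node Counting is polynomial exactly when $D=O(\log n)$.

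For a single trial by one agent, the condition is sufficient in all undirected domains. It is also necessary in trees with one goal state if polynomially bounded initial values are allowed. We do not know whether this necessity extends to all undirected domains, or to zero initial values when the start state and the ties are chosen adversarially.
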